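# The Deterministic Sample Complexity of Convex Optimization using Sub-Zeroth-Order Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a Lipschitz, convex function of $n$ variables with two oracles that return one bit per query: one reports the sign of a directional derivative, and the other reports which of two points has the larger value. Karabag, Neary, and Topcu showed that $\tilde O(n^4)$ queries suffice for smooth functions. We determine the deterministic sample complexity of both oracles up to absolute constants. For every $n\ge2$ and every relative accuracy $\varepsilon\le1/4$, it is
$$\Theta\Big(n^2\log\big(1+\tfrac1{n\varepsilon^2}\big)\log\min\{n,1/\varepsilon\}\Big).$$
The upper bound holds on every convex body and needs no smoothness constant. The lower bound holds on the ball, even for functions with a known, large smoothness constant. At high accuracy the complexity is $\Theta(n^2\log n\log(1/\varepsilon))$, so no deterministic method can remove either logarithm.

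## 1 Introduction

In many optimization problems the objective is observed only through preferences. A person who tunes a device can say which of two settings is better, or whether a small adjustment helps, without being able to score either one. Each answer is a single bit and takes effort to obtain, so the number of questions is the cost that matters.

We consider the *directional-preference* and *comparator* oracles of Karabag, Neary, and Topcu (2021). Let $f$ be convex and $L$-Lipschitz on a convex body of circumradius $R$, and let the target suboptimality be $\varepsilon RL$. For smooth $f$, their main theorems give deterministic algorithms with $\tilde O(n^4)$ queries. The bound for the comparator oracle is $O(n^4\log n\log(1/\varepsilon))$, whatever the smoothness constant.

We replace these bounds with
$$\mathcal N(n,\varepsilon)=n^2\log\Big(1+\frac1{n\varepsilon^2}\Big)\log\min\{n,1/\varepsilon\}\asymp\begin{cases}n\varepsilon^{-2}\log(1/\varepsilon),&\varepsilon\ge n^{-1/2},\\[2pt] n^2\log n\,\log\dfrac{2}{\varepsilon\sqrt n},&\varepsilon\le n^{-1/2}\end{cases}$$
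(Theorems 1 and 2). The comparator algorithm does not require differentiability. Our main result is that $\mathcal N(n,\varepsilon)$ is optimal for deterministic algorithms, even if they may use both oracles (Theorem 3).

With exact subgradients, the complexity is $\Theta(n\log(1+1/(n\varepsilon^2)))$ (Nemirovsky and Yudin 1983; see Obozov and Gasnikov 2026 for the full range). Each subgradient is therefore worth $\Theta(n\log\min\{n,1/\varepsilon\})$ preferences.

**Related work.** Zhang and Li (2024) reduced the number of comparisons for smooth functions to $\tilde O(n^2)$. For unconstrained $\beta$-smooth problems, let $A$ be the ratio of $\beta R^2$ to the target suboptimality. Richtárik and Mahran (2026) proved the bounds $O(n^2\log A\log(nA))$ and $\tilde O(n\sqrt A)$. These grow with $\beta$, although the second is better than ours when $\beta$ is small. Tao et al. (2026) estimate a gradient direction to accuracy $\theta$ with $O(n\log(1/\theta))$ comparisons using randomization, and Scheinberg and Xiong (2026) give a nearly optimal deterministic estimator. Lemma 1 attains $O(n\log(1/\theta))$ deterministically.

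With exact function values, Protasov (1996) minimizes a nonsmooth convex function in $O(n^2\log n\log(1/\varepsilon))$ queries. At high accuracy our upper bound has his order, and the new point is that this order is optimal for the two one-bit oracles. For $\varepsilon\ge n^{-1/2-o(1)}$ our bound is also asymptotically smaller than his. At $\varepsilon=n^{-1/2}$, for instance, it is $O(n^2\log n)$ in place of $O(n^2\log^2n)$.

Basu, Kerger, and Molinaro (2025) proved nearly quadratic lower bounds for binary first-order oracles. For exact values, Kerger (2026) proved a lower bound of $\Omega(n^2/\log n)$ at $\varepsilon\asymp n^{-1/2}$. Zhang et al. (2026) treated randomized algorithms up to logarithmic factors, and Dorn et al. (2026) proved $\Omega(n\min\{n,\sqrt A\})$ for smooth functions. None of these gives the product $n^2\log n\log(1/\varepsilon)$. Our construction shares two devices with Kerger's: quantile thresholds, and the use of Urysohn's inequality to move many affine pieces in a common direction.

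All proofs are in the supplementary material.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $\mathrm{Proj}_S$ for orthogonal projection, $h_D(u)=\max_{w\in D}\langle u,w\rangle$, and $t_+=\max\{t,0\}$. The standard Gaussian measure on a subspace $Y$ is $\gamma_Y$. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. Logarithms are natural. We use the following classical facts.

- **(F1)** Under a log-concave density, a halfspace whose boundary contains the mean has probability at most $1-1/e$ (Grünbaum 1960; Lovász and Vempala 2007).
- **(F2)** Every convex body in $\mathbb R^n$ has an affine image $D$ with centroid $0$ and $\mathbb B\subseteq D\subseteq n\mathbb B$ (Kannan, Lovász, and Simonovits 1995).
- **(F3)** If $D$ is convex, $D'$ is a slab, and both are symmetric about $0$, then $\gamma(D\cap D')\ge\gamma(D)\gamma(D')$ (Khatri 1967; Šidák 1967).
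- **(F4)** If $D$ is convex and symmetric, then $e^{-\|x\|^2/2}\gamma(D)\le\gamma(x+D)\le\gamma(D)$. The first inequality follows by averaging the density at $x\pm w$, and the second is due to Anderson (1955). The second implies $\gamma_{Y'}(D)\ge\gamma_Y(D)$ for $Y'\subseteq Y$.
- **(F5)** For a compact convex $D\subset\mathbb R^d$ and a standard Gaussian $G$, $\mathrm{vol}(D)^{1/d}=O(\mathbb E\,h_D(G)/d)$ (Urysohn's inequality).
- **(F6)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

## 3 Convex optimization using sub-zeroth-order oracles

Let $C\subset\mathbb R^n$ be a known convex body, $n\ge2$, and $0<\varepsilon\le1/4$. By scaling, we assume that $C\subseteq\mathbb B$ and that the convex function $f$ is $1$-Lipschitz on $C$. Let $x^*$ be a minimizer, possibly on the boundary, and let $f^*=f(x^*)$. A point $x\in C$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$.

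### 3.1 Sub-zeroth-order oracles

For differentiable $f$, the directional-preference oracle returns $\psi^{DP}(x,d)=-1$ if $\langle\nabla f(x),d\rangle<0$, and $1$ otherwise. The comparator oracle returns $\psi^C(x,y)=-1$ if $f(x)\ge f(y)$, and $1$ otherwise. A deterministic algorithm is a binary decision tree, and we count only its queries.

### 3.2 Center-of-gravity methods with approximate gradients

A sign $s\in\{-1,1\}$ for a unit vector $d$ is *$\xi$-correct for $g$* if $s\langle g,d\rangle\ge-\xi\|g\|$. The following function recovers the direction of $g$ from such signs. It uses high precision only in the late rounds, when few vectors remain.

> **Function PRUNE$(\theta)$**
> 1. Start with the list $e_1,\dots,e_n$.
> 2. In round $h=1,2,\dots$, split the list into pairs, carrying over an unpaired vector. For the plane $\Pi$ spanned by each pair:
>    - Request the sign $s$ of a unit vector $d\in\Pi$. Take a half circle in $\Pi$ from $d^+=sd$ to $d^-=-sd$.
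>    - Request the sign of the midpoint of the arc. The midpoint replaces $d^+$ if the sign is $1$, and $d^-$ otherwise. Repeat until the arc has length at most $\theta2^{-h-1}$.
>    - Discard $d^+$, and replace the pair with a unit vector in $\Pi$ orthogonal to $d^+$.
> 3. When one vector remains, request its sign and return the vector multiplied by that sign.

**Lemma 1.** *For $\theta\in(0,1/2]$, PRUNE$(\theta)$ requests $O(n\log(1/\theta))$ signs. If all of them are $\theta/(5\sqrt n)$-correct for some $g\ne0$, then the output $p$ satisfies $\|p-g/\|g\|\|\le\theta$.*

A *$\theta$-estimate* near an interior point of $C$, in given affine coordinates, is a pair $(x,p)$. Here $x$ is an interior point within a prescribed positive distance of the given one. The unit vector $p$ satisfies $\|p-g/\|g\|\|\le\theta$ for every nonzero subgradient $g$ at $x$. We call $x$ a *candidate*. Both oracles produce estimates through PRUNE, as explained below.

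> **Algorithm 1** (for $\varepsilon\ge1/n$)
> 1. Set $\sigma=\max\{\varepsilon,n^{-1/2}\}/16$, $K=\lceil2\sigma^{-2}+3n\log(16\sigma/\varepsilon)\rceil$, and $P_1=\mathbb R^n$.
> 2. For $t=1,\dots,K$, let $c_t$ be the mean of $N(0,\sigma^2I)$ conditioned on $P_t$.
>    - If $\mathrm{dist}(c_t,C)\ge\varepsilon/8$, let $p_t$ be the unit vector from the nearest point of $C$ toward $c_t$.
>    - Otherwise, obtain an $(\varepsilon/8)$-estimate $(x_t,p_t)$ with $\|x_t-c_t\|\le\varepsilon/8$.
>    - Set $P_{t+1}=P_t\cap\{x:\langle p_t,x-c_t\rangle\le0\}$.
> 3. Select an output from the candidates.

> **Algorithm 2** (for $\varepsilon<1/n$)
> 1. Set $\theta=1/(40n^2)$ and $P_1=C$. For $y\in C$, let $C_y=y+(\varepsilon/4)(C-y)$.
> 2. For $t=1,2,\dots$, while $P_t$ contains some $C_y$:
>    - Choose coordinates for $P_t$ as in (F2).
>    - Obtain a $\theta$-estimate $(x_t,p_t)$ with $\|x_t\|\le\theta$.
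>    - Set $H_t=\{x:\langle p_t,x\rangle\le1/(10n)\}$ and $P_{t+1}=P_t\cap H_t$.
> 3. Select an output from the candidates.

#### Optimization using the directional-preference oracle

This oracle supplies $0$-correct signs at a fixed point $x$. One more query, in the direction $-p$, returns $1$ exactly when $\nabla f(x)=0$. In that case we stop and output $x$.

For the selection step, we use the bisection procedure of Karabag, Neary, and Topcu (2021), which merges two candidates into a nearly best point of the segment between them. In Algorithm 2 we first use Helly's theorem to reduce the number of candidates to at most $n+1$. This avoids a term of order $\log^2(1/\varepsilon)$.

**Theorem 1.** *For every differentiable, $1$-Lipschitz, convex function on $C$, Algorithms 1 and 2, in their respective ranges, find an $\varepsilon$-optimal point with $O(\mathcal N(n,\varepsilon))$ queries to $\psi^{DP}$.*

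#### Optimization using the comparator oracle

Without smoothness, comparisons around a fixed point need not agree with any single subgradient. We therefore move to the *worse* point after each comparison and shorten the step. Moving to the highest point also underlies the pyramid constructions of Nemirovsky and Yudin (1983) and Protasov (1996).

**Lemma 2.** *Let $y_0+\rho\mathbb B$ lie in the interior of $C$, let $\xi\in(0,1)$, and set $\delta_t=\rho(\xi/2)^t$. Given adaptively chosen unit vectors $d_t$, compare $y_{t-1}$ with $y_{t-1}+\delta_td_t$. Let $y_t$ be the one with the larger value, breaking ties arbitrarily. Report $s_t=1$ if $y_t\neq y_{t-1}$, and $s_t=-1$ otherwise. Then all reported signs are $\xi$-correct for every subgradient at the final point.*

Lemmas 1 and 2 give a $\theta$-estimate with $O(n\log(1/\theta))$ comparisons. The selection step returns the best candidate.

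**Theorem 2.** *For every $1$-Lipschitz, convex function on $C$, Algorithms 1 and 2, in their respective ranges, find an $\varepsilon$-optimal point with $O(\mathcal N(n,\varepsilon))$ queries to $\psi^C$. All queries lie in $C$.*

## 4 A matching lower bound

We build a hard function in batches. In a batch, the algorithm makes $\Theta(kn\log k)$ queries to a maximum of many Gaussian affine functions. We show that all but $k$ of these pieces can then be tilted toward a common descent direction without changing any answer. The whole batch therefore achieves no more than about $k$ exact cuts would.

The difficulty is that we cannot tell the algorithm which piece is active. An index carries $\Theta(\log n)$ bits, which would cancel the logarithm that we want to prove. We use a geometric lemma instead.

Fix an integer $k$ with $k_0\le k\le n^{1/4}$, where $k_0$ is a large absolute constant, and set
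$$\eta=k^{-1/10},\qquad q=\lceil n\log^3k\rceil.$$
A *test* is a pair $(a,\tau)$ of a normal vector and a threshold. Its *slack* at $g$ is $s(g)=\langle a,g\rangle-\tau$, and $g$ *violates* it if $s(g)>0$. We call $g$ *$(\nu,\delta)$-free* for a family of tests if some subspace $S$, spanned by at most $\nu$ of the normals, satisfies
$$|s(g)|\ge\delta\,\mathrm{dist}(a,S)\quad\text{for every test in the family.}\tag{1}$$
Such a $g$ has room to move orthogonally to $S$.

Each test may carry a *companion* vector $v$. The *extended family at $g$* consists of all the tests, together with $(v,0)$ for each violated test. We call $g$ *bad* if it violates at most $q$ of the original tests and is not $(n/40,\eta)$-free for its extended family.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $0.99n\le\dim Y\le n+1$. For every family of at most $nk^5$ tests with normals and companions in $Y$, the bad vectors have $\gamma_Y$-measure at most $k^{-c_0n}$.*

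To keep the objective smooth, we *insert* a function $\ell$ into $F$ *with width $\omega$* by replacing $F$ with
$$\max\{F,\ell\}+\frac{(\omega-|F-\ell|)_+^2}{4\omega}.\tag{2}$$
A sequence of batches forms an *epoch*, whose effect is as follows.

**Lemma 4.** *There is an absolute constant $\Lambda\ge1$ with the following property. Let $n\ge k_0^4$, let $T\in[k_0,n\log n]$ be an integer, and set*
$$k=\min\{T,\lfloor n^{1/4}\rfloor\},\qquad\mu=\frac{e^{-\Lambda T/n}}{200\sqrt T},\qquad\omega=\frac{e^{-2n^{3/2}}}{3\sqrt n}.$$
*Let $F$ be convex and differentiable on $\mathbb R^n$, with $F\le-1$ on $\mathbb B$. Fix a deterministic algorithm that may use both oracles. We can insert into $F$, with width $\omega$, at most $n^7$ affine functions $\ell$ with $\|\nabla\ell\|\le1$ and $|\ell(0)|\le1$, so that the result $F^+$ satisfies the following.*

1. *When the algorithm runs on $F^+$, every point in its first $\Omega(nT\log k)$ queries has $F^+>0$.*
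2. *There is a point $\hat z$ with $\|\hat z\|\le1/2$ and $F^+(\hat z)\le-\mu$.*

One epoch suffices when $\varepsilon$ is at least inverse polynomial in $n$. For smaller $\varepsilon$, we repeat the construction in a small ball around $\hat z$.

**Theorem 3.** *Let $n\ge2$, $0<\varepsilon\le1/4$, and $C=\mathbb B$. Consider a deterministic algorithm that may query both $\psi^{DP}$ and $\psi^C$ anywhere in $\mathbb R^n$. If it returns an $\varepsilon$-optimal point for every convex, $1$-Lipschitz, $(e^{n^2}/\varepsilon)$-smooth function on $\mathbb R^n$, then it makes $\Omega(\mathcal N(n,\varepsilon))$ queries in the worst case.*

Both oracles are invariant under positive scaling of $f$, so at sufficiently high accuracy the smoothness constant can be taken to be $1$.

**Corollary 1.** *For convex, $1$-Lipschitz, $1$-smooth functions on $\mathbb B$ and $\varepsilon\le e^{-2n^2}$, the deterministic sample complexity of either oracle is $\Theta(n^2\log n\log(1/\varepsilon))$.*

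## 5 Discussion

Theorems 1–3 give the best possible deterministic bound that is independent of the smoothness constant, in every dimension and at every accuracy. Corollary 1 gives the optimal linear rate of convergence when the smoothness constant is fixed.

The lower bound is for deterministic algorithms only, and its constant is very small. It does not decide whether the factor $\log n$ is needed when both $\beta$ and $1/\varepsilon$ are polynomial in $n$. Our algorithms use exact centroids, and we make no claim about running time. We do not address the noisy-value oracle.

---

# Supplementary Material

## A Proofs for the upper bounds

### A.1 Proof of Lemma 1

Round $h$ has at most $n2^{1-h}$ pairs, and each needs $O(h+\log(1/\theta))$ signs. Summing over $h$ gives the count.

Let $\|g\|=1$. Each bisection maintains $\langle g,d^+\rangle\ge-\xi$ and $\langle g,d^-\rangle\le\xi$, where $\xi=\theta/(5\sqrt n)$. A vector discarded in round $h$ therefore satisfies
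$$|\langle g,d^+\rangle|\le\xi+\theta2^{-h-1}\|\mathrm{Proj}_\Pi g\|.$$
The planes of one round are mutually orthogonal, and the discarded vectors form an orthonormal basis of $p^\perp$. Hence
$$\|\mathrm{Proj}_{p^\perp}g\|\le\xi\sqrt n+\theta\Big(\sum_{h\ge1}4^{-h-1}\Big)^{1/2}\le\theta/2.$$
In particular $|\langle g,p\rangle|>\xi$, so the last sign makes $\langle g,p\rangle$ positive. It follows that $\|p-g\|\le\theta$. ∎

### A.2 Proof of Lemma 2

All queries lie in $y_0+\rho\mathbb B$. Let $y$ be the final point and $g$ a subgradient at $y$. The point rejected at step $t$ is $y_t-s_t\delta_td_t$, and its value is at most $f(y_t)\le f(y)$. By convexity,
$$\langle g,\,y-y_t+s_t\delta_td_t\rangle\ge0.$$
Since $\|y-y_t\|\le\sum_{i>t}\delta_i\le\xi\delta_t$, we get $s_t\langle g,d_t\rangle\ge-\xi\|g\|$. ∎

### A.3 Proof of Theorems 1 and 2

The iteration bounds below hold for all oracle answers. If some candidate is a minimizer, either version outputs a minimizer. For correctness we may therefore assume that all subgradients at candidates are nonzero.

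**Algorithm 1.** Suppose that no candidate is $(\varepsilon/2)$-optimal. We claim that $\langle p_t,c_t-x^*\rangle\ge\varepsilon/8$ for all $t$. If $\mathrm{dist}(c_t,C)\ge\varepsilon/8$, this follows from the projection inequality. Otherwise, a subgradient $g$ at $x_t$ has $\|g\|\le1$ and $\langle g,x_t-x^*\rangle>\varepsilon/2$. Since $\|x_t-x^*\|\le2$,
$$\langle p_t,c_t-x^*\rangle\ge\varepsilon/2-2(\varepsilon/8)-\varepsilon/8=\varepsilon/8.$$

Thus $P_{K+1}\supseteq x^*+W$, where $W=\{w:|\langle p_t,w\rangle|\le\varepsilon/8\text{ for all }t\}$. Put $\sigma_0=\varepsilon/16\le\sigma$. By (F3), $W$ has probability at least $0.95^K$ under $N(0,\sigma_0^2I)$. The density of $N(0,\sigma^2I)$ is at least $(\sigma_0/\sigma)^n$ times that of $N(0,\sigma_0^2I)$. By (F1) and (F4),
$$(1-1/e)^K\ge e^{-1/(2\sigma^2)}(\sigma_0/\sigma)^n\,0.95^K.$$
This gives $0.4K\le1/(2\sigma^2)+n\log(16\sigma/\varepsilon)$, contrary to the choice of $K$.

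So some candidate is $(\varepsilon/2)$-optimal. We have $K=O(n\log(1+1/(n\varepsilon^2)))$, and each estimate costs $O(n\log(1/\varepsilon))$ queries. The total is $O(\mathcal N)$.

**Algorithm 2.** Work in the coordinates of iteration $t$. The homothety with center $-p_t\in P_t$ and ratio $(1+1/(10n))^{-1}$ maps $P_{t+1}$ into $P_t\cap\{\langle p_t,x\rangle\le0\}$. By (F1),
$$\mathrm{vol}(P_{t+1})\le e^{0.1}(1-1/e)\,\mathrm{vol}(P_t)\le0.7\,\mathrm{vol}(P_t).$$
Since $\mathrm{vol}(C_y)=(\varepsilon/4)^n\mathrm{vol}(C)$, there are $O(n\log(1/\varepsilon))$ iterations. Each costs $O(n\log n)$ queries, so the total is $O(\mathcal N)$ for $\varepsilon<1/n$.

If $x\in C\cap3n\mathbb B$ and $f(x)\le f(x_t)$, convexity gives $\langle p_t,x\rangle\le(3n+1)\theta\le1/(10n)$. That is, $x\in H_t$. By induction, $x^*\in P_t$ for all $t$.

While the loop runs, $C_{x^*}$ contains $x^*$ and is a translate of a subset of $P_t$, so it lies in $3n\mathbb B$. Also, $f\le f^*+\varepsilon/2$ on $C_{x^*}$. Consequently, if $C_{x^*}\not\subseteq H_t$, then $x_t$ is $(\varepsilon/2)$-optimal.

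At termination, the known convex sets $D_t=\{y\in C:C_y\subseteq H_t\}$ have empty intersection. By Helly's theorem, some $n+1$ or fewer of them have empty intersection, and finding them takes no queries. One of them excludes $x^*$, so its candidate is $(\varepsilon/2)$-optimal.

**Selection.** With $\psi^C$, finding the best candidate takes one query per iteration.

With $\psi^{DP}$, suppose that we have $M$ candidates. Bisect the segment between two of them, keeping a minimizer over the segment in the current interval, until the interval has length at most $\varepsilon/(2M)$. Replace the pair with a point of that interval. The $M-1$ merges lose at most $\varepsilon/2$ in total and use $O(M\log(M/\varepsilon))$ queries. We have $M\le K=O(\varepsilon^{-2})$ in Algorithm 1 and $M\le n+1$ in Algorithm 2. In both cases the cost is $O(\mathcal N)$. ∎

## B Proofs for the lower bound

Throughout, $k_0$ is sufficiently large, and hence so is $n\ge k_0^4$. We write $k^{o(n)}$ for a factor that is at most $(\log k)^{O(n)}$.

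**Lemma 5.** *Let $n/2\le d\le n+1$, and take at most $2nk^5$ vectors $a_t\in\mathbb R^d$ of norm at most $1$. The set*
$$W=\{w:\|w\|\le\sqrt n,\ |\langle a_t,w\rangle|\le1\text{ for all }t\}$$
*has volume at least $(12\log k)^{-d/2}$.*

*Proof.* Use a centered Gaussian with covariance $I/(12\log k)$. The ball has probability at least $1/2$, and each slab has probability at least $1-2k^{-6}$. By (F3), $W$ has probability at least $\frac12e^{-8n/k}\ge(2\pi)^{-d/2}$. The density is at most $(12\log k/(2\pi))^{d/2}$. ∎

### B.1 Proof of Lemma 3

By (F6), the event $\|g\|>\sqrt n\log k$ has probability at most $k^{-n}$. We restrict attention to the set $\Omega$ of vectors that have $\|g\|\le\sqrt n\log k$ and violate at most $q$ tests. We use two observations.

*Tight sequences.* Call a sequence of tests *$\delta$-tight* at $g$ if
$$|s_i(g)|<\delta\,\mathrm{dist}\big(a_i,\mathrm{span}(a_1,\dots,a_{i-1})\big)\quad\text{for all }i.$$
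Scan a family in index order, and keep each test that extends the current tight sequence. The span of the kept normals satisfies (1). So if $g$ is not $(\nu,\delta)$-free, it has a tight subsequence of length $\lfloor\nu\rfloor+1$. A fixed sequence of length $p$ is tight with probability at most $\delta^p$, as we see by revealing the Gram–Schmidt coordinates of $g$ one at a time.

*Reduction.* Suppose that $g$ is $(\alpha n,\delta)$-free, with subspace $S$. For fixed $\alpha\le1/100$ and large $k$, there are at most $(ek^5/\alpha)^{\alpha n}\le k^{6\alpha n}$ choices of $S$. Fix $S$ and condition on $\mathrm{Proj}_Sg$. Tests with normals in $S$ then have constant slack. The others become tests on $Y\cap S^\perp$, and we rescale them to have unit normals. In this *reduced family*, all slacks at the remaining component of $g$ have absolute value at least $\delta$. The dimension $d$ of $Y\cap S^\perp$ lies in $[n/2,n+1]$.

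**Step 1: a packing estimate.** Consider a reduced family in $\mathbb R^d$, and let $\delta<1$ and $p\le n/2$. Let $\mathcal B$ be the set of $g$ such that

- $\|g\|\le\sqrt n\log k$ and $g$ violates at most $q$ tests;
- $|s_t(g)|\ge\delta$ for all $t$;
- $g$ has a $\delta^{2/3}$-tight sequence of length $p$.

We claim that
$$\gamma(\mathcal B)\le\mathrm{vol}(\mathcal B)\le k^{o(n)}\delta^{p/6}.\tag{3}$$
The proof attaches disjoint sets along the normals, in the spirit of Nazarov (2003).

For $g\in\mathcal B$, fix a tight sequence. Let $Z(g)$ be the set of points $g+\sum_t\pi_ta_t$ whose coefficients $\pi_t\in[0,1]$ satisfy
$$\pi_t=\mathbf 1\{s_t(g)>0\}\ \text{ off the sequence},\qquad\big|\pi_t-\mathbf 1\{s_t(g)>0\}\big|\le\frac{\delta}{|s_t(g)|}\ \text{ on it}.$$
Since $\delta/|s_t(g)|\le1$, this is a $p$-dimensional parallelepiped with edges $\pm\delta a_t/|s_t(g)|$. By tightness, its $p$-dimensional volume is at least $\delta^{p/3}$. With $\rho=\sqrt{n\delta}$, its coefficients satisfy
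$$\sum_t\pi_t\le2q,\qquad\sum_t\big(s_t(g)_+-\pi_ts_t(g)\big)\le p\delta\le\rho^2.$$

Take $y\in Z(g)$ and $y'\in Z(g')$, with coefficients $\pi$ and $\pi'$. Because $\pi'_ts_t(g)\le s_t(g)_+$ and $\pi_ts_t(g')\le s_t(g')_+$,
$$\langle y-y',g-g'\rangle=\|g-g'\|^2+\sum_t(\pi_t-\pi'_t)\big(s_t(g)-s_t(g')\big)\ge\|g-g'\|^2-2\rho^2.$$
Hence $\|g-g'\|\ge3\rho$ implies $\|y-y'\|>2\rho$.

Choose a maximal $3\rho$-separated subset of $\mathcal B$. The corresponding sets $Z(g)+\rho\mathbb B$ are disjoint. Each has volume at least $\delta^{p/3+(d-p)/2}$, because it contains the product of $Z(g)$ and an orthogonal cube of side $\sqrt\delta$. All of them lie in
$$D=2\sqrt n\log k\,\mathbb B+\Big\{\sum_t\pi_ta_t:0\le\pi_t\le1,\ \sum_t\pi_t\le2q\Big\}.$$
For a standard Gaussian $G$,
$$\mathbb E\,h_D(G)\le2\sqrt{nd}\log k+2q\log k+\sum_t\mathbb E\big(\langle a_t,G\rangle-\log k\big)_+=O(n\log^4k),$$
since the last sum is at most $nk^5e^{-(\log k)^2/2}$. By (F5), $\mathrm{vol}(D)\le k^{o(n)}$.

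The separated set therefore has at most $k^{o(n)}\delta^{-p/3-(d-p)/2}$ points. The balls of radius $3\rho$ around these points cover $\mathcal B$, and each has volume at most $e^{O(n)}\delta^{d/2}$. This proves (3).

**Step 2: the original tests.** For $b>0$, let $\mathcal S(b)$ be the following statement. For every $\alpha\in(0,1/100]$ there is a $c>0$ such that, for all large $k$,
$$\gamma_Y\{g\in\Omega:g\text{ is not }(\alpha n,k^{-b})\text{-free for the original tests}\}\le k^{-cn}.$$
The statement $\mathcal S(6)$ holds. Indeed, with $p=\lfloor\alpha n\rfloor+1$, a union bound over tight subsequences gives $\binom{nk^5}{p}k^{-6p}\le(e/(\alpha k))^p$.

We show that $\mathcal S(b)$ implies $\mathcal S(2b/3)$ for $b\le6$. Given $\alpha$, put $\alpha'=b\alpha/100\le\alpha/2$ and $\delta=k^{-b}$. By $\mathcal S(b)$, we may assume that $g$ is $(\alpha'n,\delta)$-free, and we apply the reduction.

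If $g$ is not $(\alpha n,\delta^{2/3})$-free, then its remaining component is not $(\alpha n/2,\delta^{2/3})$-free for the reduced family. That component lies in the set $\mathcal B$ of Step 1, with $p=\lfloor\alpha n/2\rfloor+1$. Summing (3) over $S$ bounds the probability by
$$k^{6\alpha'n-b\alpha n/12+o(n)}\le k^{-b\alpha n/50}.$$
This proves the implication. After a fixed number of applications, we obtain $\mathcal S(b)$ for some $b\le10^{-4}$.

**Step 3: the companions.** Put $\alpha=10^{-4}$ and $\delta=k^{-\alpha}\ge\eta$. By Step 2, we may assume that $g$ is $(\alpha n,\delta)$-free for the original tests. Apply the reduction.

We count the sign patterns of the reduced family that occur at a point of norm at most $\sqrt n\log k$ with all $|s_t|\ge\delta$. Choose one such point for each pattern, and let $W$ be the set of Lemma 5 for the reduced normals. The translates of $(\delta/2)W$ by these points are disjoint, since the pattern is constant on each. They lie in a ball of radius $2\sqrt n\log k$, whose volume is $k^{o(n)}$. So there are at most $k^{\alpha n+o(n)}$ patterns.

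Together with $\mathrm{Proj}_Sg$, a pattern determines the violated tests, and hence at most $q$ companion tests. Since $\alpha+1/50\le1/40$, a bad $g$ must have an $\eta$-tight subsequence of length $p=\lfloor n/50\rfloor+1$ among these companions, viewed as tests on $Y\cap S^\perp$. Summing over subspaces, patterns, and subsequences bounds the probability by
$$k^{7\alpha n+o(n)}\binom qp\eta^p\le k^{(7\alpha-1/500)n+o(n)}\le k^{-n/1000}.$$
Adding the probabilities of the excluded events proves the lemma. ∎

### B.2 One batch

We first record the properties of insertion. Expression (2) equals $\ell+\phi(F-\ell)$, where $\phi$ is convex, $0\le\phi'\le1$, and $\phi'$ is $1/(2\omega)$-Lipschitz. It is therefore convex and nondecreasing in the pair $(F,\ell)$. If $F$ and $\ell$ are convex, $1$-Lipschitz, and $\beta$-smooth, the result is convex, $1$-Lipschitz, and $(\beta+2/\omega)$-smooth.

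After $m$ insertions, the result exceeds the ordinary maximum by at most $m\omega/4$. If one function leads all the others at $x$ by more than $(m+1)\omega$, the result equals that function near $x$.

Set
$$m=n^6,\qquad Q=\lfloor c_0kn\log k/8\rfloor,\qquad\zeta=e^{-n^{3/2}},\qquad\bar x=(x,e^{-n})\in\mathbb R^{n+1}.$$
For a function $F$ and a finite set $X\subset\mathbb R^n$ of earlier query points, define the symmetric convex set
$$V(F,X)=\{g\in\mathbb R^{n+1}:|\langle g,\bar x\rangle|\le F(x)\text{ for all }x\in X\}.$$
It consists of pieces that do not exceed $F$ at the earlier queries.

**Lemma 6.** *Let $F$ be convex and differentiable, and let $|X|\le nk^5/2$. Let $Y\subseteq\mathbb R^{n+1}$ be a subspace with $e_{n+1}\in Y$, $\dim Y\ge0.99n$, and $\gamma_Y(V(F,X))\ge1/2$. Let $z\perp Y$ and $r>0$. Let $\mathcal G$ be a list of at most $n^7$ vectors of norm at most $3\sqrt n$ whose margins $\sigma_g=-\langle g,z\rangle$ satisfy*
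$$\sigma_g\ge r/2\quad\text{for all }g\in\mathcal G,\tag{4}$$
$$\sum_{g\in\mathcal G}(r/\sigma_g)^{100}\le n/100.\tag{5}$$
*For every decision tree of depth $Q$, there are vectors $g_1',\dots,g_m'\in Y$ of norm at most $3\sqrt n$, and a vector $\Delta\in Y\cap e_{n+1}^\perp$ with $\|\Delta\|^2\le72r^2k/n$, with the following properties. Let $F'$ result from inserting the functions $\langle g_j',\bar x\rangle$ into $F$ with width $\zeta^2$. Let $X^+$ be the set of points that the tree queries on $F'$.*

1. *$F'=F$ near every point of $X$.*
2. *$F'>0$ on $X^+$, and $\gamma_Y(V(F',X\cup X^+))\ge\gamma_Y(V(F,X))-4Qn^{-4}$.*
3. *Condition (4) holds for the list $\mathcal G\cup\{g'_j\}_j$, the point $z+\Delta$, and the scale $re^{-\Lambda k/n}$, where $\Lambda\ge1$ is an absolute constant. If $k=\lfloor n^{1/4}\rfloor$, so does (5).*

*Proof.*

**Step 1: a subspace for the displacement.** We choose the subspace as in discrepancy algorithms (Lovett and Meka 2015; Levy, Ramadas, and Rothvoss 2017). Call $g\in\mathcal G$ *frozen* if $\sigma_g\le r$. By (5), at most $n/100$ vectors are frozen. The matrix
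$$\Sigma=\sum_{g\text{ not frozen}}(r/\sigma_g)^{102}gg^\top$$
has trace at most $9n^2/100$, so at most $n/100$ of its eigenvalues exceed $9n$.

Let $E$ consist of the vectors in $Y$ that are orthogonal to the eigenvectors of these eigenvalues, to the frozen vectors, to $e_{n+1}$, and to $\sum_{g\in\mathcal G}\sigma_g^{-101}g$. Then $\dim E\ge0.9n$.

**Step 2: random pieces.** Write $V=V(F,X)$. Draw $g_1,\dots,g_m$ independently from $\gamma_Y$ conditioned on $V$. This law is at most $2\gamma_Y$. Put $\ell_j(x)=\langle g_j,\bar x\rangle$.

Let $\mathcal P$ be the set of all points that appear in the tree, so $|\mathcal P|\le2^{Q+1}$. Since $e_{n+1}\in Y$, the variable $\langle g,\bar x\rangle$ has standard deviation at least $e^{-n}$ under $\gamma_Y$. By continuity and symmetry, each $x\in\mathcal P$ has a threshold $\kappa_x>0$ with
$$\gamma_Y\{g\in V:\langle g,\bar x\rangle>\kappa_x\}=n^{-4}.$$

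The following events hold with probability $1-o(1)$.

- **(E1)** For each $x\in\mathcal P$, some $\ell_j(x)$ exceeds $\kappa_x$.
- **(E2)** For all $x,y\in X\cup\mathcal P$ and $i\ne j$, both $|\ell_j(x)-\ell_i(y)|$ and $|\ell_j(x)-F(y)|$ are at least $\zeta$.
- **(E3)** For each $j$, we have $\|g_j\|\le2\sqrt n$ and $\|\mathrm{Proj}_Eg_j\|^2\ge n/2$. Moreover, $|\langle\mathrm{Proj}_Eg_j,g\rangle|\le\sqrt n\log n$ for all $g\in\mathcal G\cup\{g_i\}_{i\ne j}$.

Indeed, (E1) fails with probability at most $2^{Q+1}e^{-n^2}$. Event (E2) consists of $\exp(O(n^{5/4}\log n))$ conditions, each of which fails with probability at most $2e^n\zeta$. Event (E3) consists of polynomially many conditions, each of which fails with probability $e^{-\Omega(\log^2n)}$ by Gaussian concentration.

**Step 3: few pieces are pinned down.** Fix a root-to-leaf path, so that its queries are not random. For $J\subseteq[m]$, put
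$$M_J(x)=\max\Big\{F(x),\ \kappa_x,\ \max_{i\in J}\ell_i(x)\Big\},\qquad M_J(x,y)=\max\{M_J(x),M_J(y)\}.$$
Define a family $\mathcal T(J)$ of tests as follows, projecting all normals and companions onto $Y$.

- For $x\in X$, include $(\bar x,F(x))$, with companion $0$.
- For a directional-preference query $(x,d)$ on the path, include $(\bar x,M_J(x))$, with companion $(d,0)$.
- For a comparison of $x$ and $y$ on the path, include $(\bar x,M_J(x))$, $(\bar y,M_J(y))$, $(\bar x,M_J(x,y))$, and $(\bar y,M_J(x,y))$, each with companion $\bar x-\bar y$.

There are at most $|X|+4Q\le nk^5$ tests. Write $-j$ for $[m]\setminus\{j\}$. Call $j$ *light* if some subspace $S_j$ of dimension at most $n/20$ satisfies (1), with $g=g_j$ and $\delta=\eta$, for the extended family of $\mathcal T(-j)$ at $g_j$. Otherwise call $j$ *heavy*. We claim that the following event also has probability $1-o(1)$.

- **(E4)** Every path has fewer than $k$ heavy indices.

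Suppose that a path has $k$ heavy indices. For an ordering $j_1,\dots,j_k$ of them, put
$$J_i^-=[m]\setminus\{j_i,\dots,j_k\},\qquad J_i^+=[m]\setminus\{j_1,\dots,j_i\}.$$
Each threshold of $\mathcal T(-j_i)$ is the larger of the corresponding thresholds of $\mathcal T(J_i^-)$ and $\mathcal T(J_i^+)$. Its extended family at $g_{j_i}$ is therefore contained in the union of their extended families. If $g_{j_i}$ were $(n/40,\eta)$-free for both, the sum of the two subspaces would make $j_i$ light. So it fails to be free for at least one of them.

No $g_j$ violates a test that comes from $X$, because $g_j\in V$. If $g_{j_i}$ violates another test of $\mathcal T(J_i^-)$, with normal $\bar x$, then $\ell_{j_i}(x)$ is a strict record in the sequence $\ell_{j_1}(x),\ell_{j_2}(x),\dots$. A uniformly random ordering has at most $1+\log k$ strict records in expectation. The same holds for $J_i^+$ with the order reversed.

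Hence, for some ordering, the total number of violations over all $i$ and both families is at most
$$8Q(1+\log k)\le kq/2.$$
For at least $k/2$ positions $i$, the vector $g_{j_i}$ then violates at most $q$ tests of each family, so it is bad for one of them. After possibly reversing the order, $g_{j_i}$ is bad for $\mathcal T(J_i^-)$ for at least $k/4$ positions.

Now fix an ordered tuple $(j_1,\dots,j_k)$ and a set of at least $k/4$ positions. Reveal the vectors outside the tuple, and then $g_{j_1},g_{j_2},\dots$ in order. The family $\mathcal T(J_i^-)$ is determined before $g_{j_i}$ is revealed. By Lemma 3, the conditional probability that $g_{j_i}$ is bad for it is at most $2k^{-c_0n}$. A union bound over paths, tuples, and sets of positions shows that (E4) fails with probability at most
$$2^Qm^k2^k\big(2k^{-c_0n}\big)^{k/4}=o(1).$$

Fix vectors that satisfy (E1)–(E4). Run the tree on $\max\{F,\ell_1,\dots,\ell_m\}$, which is differentiable at the points of $\mathcal P$ by (E2). From now on we use the resulting path, and we let $H$ be its set of heavy indices.

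**Step 4: tilting the light pieces.** Put
$$\Delta_0=-\frac{4r}n\sum_{j\in H}\mathrm{Proj}_Eg_j,\qquad E'=\{w\in E:w\perp g_j\text{ for all }j\in H\}.$$
Then $\Delta_0\perp E'$. Since $k\sqrt n\log n\le n/4$, event (E3) gives $\|\Delta_0\|^2\le68r^2k/n$, and $\langle g_j,\Delta_0\rangle\le-r$ for $j\in H$.

For a light index $j$, let $W_j$ be the set of $w\in E'\cap S_j^\perp$ such that $\|w\|\le\sqrt n$ and
$$|\langle a,w\rangle|\le\mathrm{dist}(a,S_j)$$
for every normal $a$ of the extended family of $\mathcal T(-j)$ at $g_j$. The space $E'\cap S_j^\perp$ has dimension at least $n/2$, and the projection of $a$ onto it has norm at most $\mathrm{dist}(a,S_j)$. So Lemma 5 applies to $W_j$. By (F5), a vector $u\sim\gamma_{E'}$ satisfies $\mathbb E\,h_{W_j}(u)=\Omega(n/\sqrt{\log k})$.

The function $h_{W_j}$ is $\sqrt n$-Lipschitz. By (F6), it falls below half its mean with probability $e^{-\Omega(n/\log k)}$. By a union bound, we can fix $u\in E'$ such that

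- $h_{W_j}(u)=\Omega(n/\sqrt{\log k})$ for all light $j$;
- $\|u\|\le2\sqrt n$;
- $|\langle g,u\rangle|\le\sqrt n\log n$ for all $g\in\mathcal G\cup\{g_j\}_j$.

Set $\Delta=\Delta_0+(r\sqrt k/n)u\in E$, so that $\|\Delta\|^2\le72r^2k/n$. For heavy $j$, let $g_j'=g_j$. For light $j$, let $g_j'=g_j-\eta w_j/3$, where $w_j$ maximizes $\langle u,\cdot\rangle$ over $W_j$. In both cases $\|g_j'\|\le3\sqrt n$.

If $g\in\mathcal G$, or if $g=g_j$ with $j$ light, then
$$|\langle g,\Delta\rangle|\le5rk\log n/\sqrt n\le r/2.\tag{6}$$
Since $g_j'\perp z$, the new pieces have margins
$$-\langle g_j',z+\Delta\rangle\ge\begin{cases}r,&j\text{ heavy},\\ \Omega\big(r\eta\sqrt{k/\log k}\big)-r/2\ge rk^{1/4},&j\text{ light}.\end{cases}\tag{7}$$

**Step 5: the answers do not change.** By (1) and the definition of $W_j$, the following holds for every $j$.

> $(*)$ Replacing $g_j$ with $g_j'$ changes each slack in the extended family of $\mathcal T(-j)$ at $g_j$ by at most one third of its absolute value.

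The thresholds here are those computed before tilting.

At $x\in X$, the function $F$ leads every $\ell_j$ by at least $\zeta$. By $(*)$, it still leads by at least $2\zeta/3>(m+1)\zeta^2$. This proves property 1.

At a point $x$ of the path, call the largest of $F,\ell_1,\dots,\ell_m$ the *winner*, and let $A_x$ be its value. The winner is unique by (E2), and $A_x>\kappa_x$ by (E1). Let $B$ be the value at $x$ of another of these functions.

Apply $(*)$ to the tests $(\bar x,M_{-j}(x))$. The winner and the other function each move by at most $(A_x-B)/3$, and the winner stays above $\kappa_x$. The winner therefore keeps a lead of at least $\zeta/3>(m+1)\zeta^2$. Thus $F'$ equals the tilted winner near $x$, and $F'(x)>\kappa_x$.

We now check each query on the path.

- If $F$ wins at all points of the query, nothing changes.
- If one piece $\ell_j$ wins at all points of the query, then $g_j$ violates $(\bar x,M_{-j}(x))$. The companion test then belongs to the extended family. By $(*)$, its slack keeps its sign, or stays zero, and this slack determines the answer.
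- Otherwise, the query compares points $x$ and $y$ with different winners. By (E2), we may assume that $A_x>A_y$. If $\ell_j$ wins at $x$, its slack in the test $(\bar x,M_{-j}(x,y))$ lies in $(0,A_x-A_y]$. If $\ell_i$ wins at $y$, its slack in the test $(\bar y,M_{-i}(x,y))$ equals $A_y-A_x$. By $(*)$, each winning value moves by at most $(A_x-A_y)/3$, so the order is preserved.

So the tree follows the same path on $F'$, and $F'(x)>\kappa_x>0$ on $X^+$. By symmetry, each of the at most $2Q$ points of $X^+$ removes measure at most $2n^{-4}$ from $V$. This proves property 2.

**Step 6: the margins.** Frozen margins do not change. By (6), the other old margins remain at least $r/2$. Together with (7), this gives (4).

For $g\in\mathcal G$, put $t_g=\langle g,\Delta\rangle/\sigma_g$. Then $|t_g|\le1/2$, and the new margin is $\sigma_g(1-t_g)$. We use $(1-t)^{-100}\le1+100t+O(t^2)$ for $|t|\le1/2$. The linear terms sum to zero by the choice of $E$, and $t_g=0$ for frozen $g$. Hence
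$$\sum_{g\in\mathcal G}\Big(\frac r{\sigma_g(1-t_g)}\Big)^{100}\le\frac n{100}+O\Big(\frac{\Delta^\top\Sigma\Delta}{r^2}\Big)\le\frac n{100}+O(k),$$
where the last step uses $\Delta^\top\Sigma\Delta\le9n\|\Delta\|^2$.

If $k=\lfloor n^{1/4}\rfloor$, then by (7) the new pieces add at most $k+mk^{-25}\le k+1$ to this sum. Replacing $r$ with $re^{-\Lambda k/n}$, for a large enough absolute constant $\Lambda$, restores (5). ∎

### B.3 Proof of Lemma 4

Start with the function $3\sqrt nF$ and with
$$X=\mathcal G=\emptyset,\qquad Y=\mathbb R^{n+1},\qquad z=0,\qquad r=1.$$
Apply Lemma 6 a total of $\lfloor T/k\rfloor$ times, each time to the subtree formed by the algorithm's next $Q$ queries. After each batch, update $F$, $X$, $\mathcal G$, $z$, and $r$ as in the lemma, and replace $Y$ with $Y\cap\Delta^\perp$. By property 1, later batches do not change earlier answers or the values at earlier queries.

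We check that the hypotheses persist. There is more than one batch only if $k=\lfloor n^{1/4}\rfloor$, and then (4) and (5) are maintained. In that case there are at most $n/100$ batches and at most $n^2\log^2n$ query points. Hence $\dim Y\ge0.99n$, $|\mathcal G|\le n^7$, and $|X|\le nk^5/2$ throughout. The relations $e_{n+1}\in Y$ and $z\perp Y$ hold by construction. By (F4), shrinking $Y$ does not decrease $\gamma_Y(V)$, so this measure stays above $1-4n^{-2}\log^2n\ge1/2$.

The batches cover $\lfloor T/k\rfloor Q=\Omega(nT\log k)$ queries, all at points with positive values. The displacements are mutually orthogonal, so $\|z\|^2\le72T/n$ at the end. All margins are at least $\frac12e^{-\Lambda T/n}$, and in particular $z\ne0$.

Divide the final function by $3\sqrt n$ to obtain $F^+$. The inserted functions then have the stated slopes, offsets, and width. Since $z\perp e_{n+1}$, we may regard $\hat z=z/(2\|z\|)$ as a point of $\mathbb R^n$. At $\hat z$, every inserted function is at most
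$$-\frac{e^{-\Lambda T/n}}{12\sqrt{72T}}+e^{-n}\le-1.9\mu+e^{-n}.$$
We also have $F(\hat z)\le-1$, and the insertions add at most $n^7\omega$ to the maximum. Since $\mu\ge n^{-O(1)}$, we conclude that $F^+(\hat z)\le-\mu$. ∎

### B.4 Proof of Theorem 3

Let $\Lambda'=2\Lambda+2$. We choose a large absolute constant $n_0$ and a small absolute constant $\varepsilon_0$, and consider three cases.

**Case 1: $n\le n_0$ or $\varepsilon\ge\varepsilon_0$.** Here $\mathcal N(n,\varepsilon)=O(n\log(1/\varepsilon))$. Consider the linear functions $\langle y,\cdot\rangle$ with $\|y\|=1$. A point $x\in\mathbb B$ is $\varepsilon$-optimal for such a function only if $\|x+y\|^2\le2\varepsilon$.

An algorithm with $N$ queries has at most $2^N$ outputs, so $2^N$ balls of radius $\sqrt{2\varepsilon}$ cover the unit sphere. Projecting onto a hyperplane and comparing volumes gives $2^N\ge(2\varepsilon)^{-(n-1)/2}$. Hence $N=\Omega(n\log(1/\varepsilon))$.

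In the remaining cases, we extend the algorithm so that, after it stops, it keeps querying its output. It then suffices to construct an admissible function such that every point in the first $\Omega(\mathcal N)$ queries has value greater than $f^*+\varepsilon$.

**Case 2: $n>n_0$ and $n^{-\Lambda'}\le\varepsilon<\varepsilon_0$.** Put
$$u=\frac1{n\varepsilon^2},\qquad c_1=\min\Big\{10^{-5},\frac1{2\Lambda'}\Big\},\qquad T=\lfloor c_1n\log(1+u)\rfloor.$$
Then $T\le n\log n$ and $T=\Omega(\min\{n,\varepsilon^{-2}\})$. So $T\ge k_0$ for suitable $n_0$ and $\varepsilon_0$, and $\log k=\Omega(\log\min\{n,1/\varepsilon\})$.

Apply Lemma 4 with $F\equiv-1$. Since $2\Lambda c_1\le1/2$ and $\log(1+u)\le u/\sqrt{1+u}$,
$$(\varepsilon/\mu)^2\le4\cdot10^4\,c_1\,\frac{\log(1+u)}u\sqrt{1+u}<1.$$
Thus $\mu>\varepsilon$, and none of the first $\Omega(nT\log k)=\Omega(\mathcal N)$ queries contains an $\varepsilon$-optimal point. The function $F^+$ is convex and $1$-Lipschitz, and its smoothness constant is at most $2n^7/\omega\le e^{n^2}$.

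**Case 3: $n>n_0$ and $\varepsilon<n^{-\Lambda'}$.** Put $T=\lfloor n\log n\rfloor$ and $\lambda=\mu/50$. For large $n$ we have $\lambda^2\ge n^{-\Lambda'}$. We run
$$I=\Big\lfloor\frac{\log(1/\varepsilon)}{\log(\lambda^{-2})}\Big\rfloor=\Omega\Big(\frac{\log(1/\varepsilon)}{\log n}\Big)$$
epochs, and $I\ge1$.

Between epochs we translate and rescale both the argument and the value of the function. These changes do not affect the oracles, so the rest of the algorithm is again a decision tree in the new coordinates. At the start of each epoch we maintain
$$F\le-1\text{ on }\mathbb B,\qquad F(x)\ge3+\|x\|\text{ at all earlier query points}.\tag{8}$$
Initially $F\equiv-1$, and there are no earlier queries.

In an epoch, first insert $\sqrt{1+\|x\|^2}-3$ with width $\omega$. This function is below $-3/2$ on $\mathbb B$, so $F\le-1$ still holds there. Then apply Lemma 4 to the rest of the algorithm, obtaining $F^+$ and $\hat z$.

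Every function inserted in this epoch is at most $1+\|x\|$. By (8), the objective does not change near earlier query points, so earlier answers are preserved. Moreover, $F^+\le3$ on $\mathbb B$, and every query point so far satisfies
$$F^+(x)>0,\qquad F^+(x)\ge\|x\|-3.\tag{9}$$

For the next epoch, use the coordinates $x=\hat z+\lambda y$ and the function
$$y\mapsto\frac{F^+(\hat z+\lambda y)+\mu/2}{\lambda^2}.$$
The new unit ball lies inside the old one. For $\|y\|\le1$, write $\hat z+\lambda y=(1-2\lambda)\hat z+2\lambda(\hat z+y/2)$. Convexity gives
$$F^+(\hat z+\lambda y)\le-(1-2\lambda)\mu+6\lambda\le-3\mu/4.$$
Since $\mu/4\ge\lambda^2$, the first part of (8) holds again. At a query point $x=\hat z+\lambda y$, inequality (9) gives
$$\lambda^2(3+\|y\|)\le\lambda(1+\|x\|)\le(\|x\|-3)_++4\lambda\le F^+(x)+\mu/2.$$
This is the second part of (8).

Let $f$ be the function after epoch $I$, written in the original coordinates and units. The value at every query point exceeds $\min_{\mathbb B}f$ by more than $\mu\lambda^{2(I-1)}\ge\lambda^{2I}\ge\varepsilon$. The number of queries is
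$$\Omega(I\,n^2\log^2n)=\Omega(n^2\log n\log(1/\varepsilon))=\Omega(\mathcal N).$$

It remains to check that $f$ is admissible. In epoch $i+1$, lengths have unit $\lambda^i$ and values have unit $\lambda^{2i}$. In the original coordinates, the functions inserted in that epoch are therefore convex, $1$-Lipschitz, and $1$-smooth, and their width is $\omega\lambda^{2i}$. So $f$ is convex and $1$-Lipschitz, and its smoothness constant is at most
$$1+\sum_{i=0}^{I-1}\frac{2(n^7+1)}{\omega\lambda^{2i}}=O\Big(\frac{n^7}{\omega\varepsilon}\Big)\le\frac{e^{n^2}}\varepsilon.\qquad∎$$

### B.5 Proof of Corollary 1

The upper bound follows from Theorems 1 and 2.

For the lower bound, put $\varepsilon'=(\varepsilon e^{n^2})^{1/2}$. Then $\varepsilon'\le\varepsilon^{1/4}\le\min\{1/4,1/n\}$. If $f$ is $1$-Lipschitz and $(e^{n^2}/\varepsilon')$-smooth, then $\varepsilon'e^{-n^2}f$ is $1$-Lipschitz and $1$-smooth, and it produces the same oracle answers. Its $\varepsilon$-optimal points are exactly the $\varepsilon'$-optimal points of $f$. Theorem 3 therefore gives a lower bound of
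$$\Omega(\mathcal N(n,\varepsilon'))=\Omega(n^2\log n\log(1/\varepsilon)).\qquad∎$$
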